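\documentclass[aps,pre,reprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Pinning the moments system of a weakly noisy network at a feedback vertex set: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We revisit the theorem of Bielievtsov, Ladenbauer and Obermayer on controlling the approximate equations for the means and covariances of a noisy network. It states that all these moments converge to a target solution once those involving a feedback vertex set are pinned to it. The assumptions are dissipativity and a decay condition (both uniform in time), bounded derivatives, and small covariances along the target and the controlled solution. We first show that every block of the error obeys the same scalar differential inequality. Then, a single induction yields convergence, without any change of basis or theory of Lyapunov exponents. The proof allows an arbitrary initial mean of the controlled solution and, for bounded targets, gives an explicit bound on the admissible covariance. Finally, two examples show when the restriction on the controlled covariance can be lifted and when it cannot.
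\end{abstract}

\maketitle

\section{Introduction}

Networks of coupled noisy units serve as models across the sciences, from gene regulation to the large-scale activity of the brain \cite{Newman,Boccaletti,Deco}. The wiring of such a network is often better known than its parameters. Control strategies that select their nodes from the graph alone are therefore particularly useful.

For dissipative deterministic networks with a decay condition, Fiedler, Mochizuki, Kurosawa and Saito showed that a feedback vertex set determines the long-time behavior of all nodes \cite{Fiedler}. This principle has been applied to many empirical networks \cite{Zanudo} and extended to systems with delays \cite{Kondo}. Bielievtsov, Ladenbauer and Obermayer carried it over to the moment equations of networks with weak noise (Proposition III.1 in \cite{BLO}). Their proof writes the difference of two solutions as a solution of a linear system and rearranges a Kronecker sum using commutation matrices. It then triangularizes the system by a time-dependent QL factorization and invokes a perturbation theorem for Lyapunov exponents \cite{Dai}. We are not aware of another proof.

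In this contribution, we prove their result using only the fundamental theorem of calculus and an induction. The assumptions are those on which the original argument relies: dissipativity and decay uniformly in time, bounded derivatives, and small covariances. The ideas we combine have well-known sources. Induction along an acyclic graph underlies \cite{Fiedler} and the treatment of hierarchies in contraction analysis \cite{Lohmiller}. Closing a weak feedback loop by comparing upper limits is the asymptotic small-gain argument of control theory \cite{Teel,Sontag}. That the moment equations are triangular up to terms proportional to the covariance was observed in \cite{BLO}. Our contribution is to put these ideas into one inequality that holds for mean errors of any size. No result of these works is used in the proof.

We first recall the moment equations (Sec.~\ref{sec:model}) and state the result (Sec.~\ref{sec:nodes}). We then examine the weak noise assumption in two examples (Secs.~\ref{sec:ex1} and \ref{sec:ex2}) and discuss limitations (Sec.~\ref{sec:disc}). The complete proof is given in the Appendix.

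\section{\label{sec:model}Network model and its moments system}

Let the nodes $i\in I:=\{1,\dots,N\}$ have states $\bx_i\in\mathbb{R}^{m_i}$ that evolve according to
\begin{equation}
\dot{\bx}_i=\ff_i(t,\bx_i,\bx_{I_i})+\mathbf{M}_i\boldsymbol{\eta}_i(t),\qquad t\ge0 .
\label{eq:net}
\end{equation}
Here $I_i$ lists the inputs of node $i$, the $\boldsymbol{\eta}_i$ are independent Gaussian white noises, and the $\mathbf{M}_i$ are constant matrices. The graph $\Gamma$ has an edge $j\to i$ for each $j\in I_i$. We collect the $\bx_i$ and $\ff_i$ into $\bx$ and $\ff(t,\bx)$. The field $\ff$ and its $\bx$-derivatives up to order three are continuous, and these derivatives are bounded on bounded sets of $\bx$, uniformly in $t$.

A second-order expansion about the mean \cite{Rodriguez,BLO} gives the moments system (MS) for the mean $\bmu$ and the covariance matrix $\bC$,
\begin{subequations}
\label{eq:ms}
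\begin{align}
\dot{\bmu}_i&=\ff_i(t,\bmu)+\tfrac12\bH_i\cdot\bC, \label{eq:mu}\\
\dot{\bC}_{ij}&=[\bF\bC+\bC\bF^T]_{ij}+\bQ_{ij}. \label{eq:c}
\end{align}
\end{subequations}
Indices refer to node blocks, $\bF:=\nabla\ff(t,\bmu)$ has blocks $\bF_{ij}=\nabla_j\ff_i(t,\bmu)$, and $\bQ$ is block diagonal with blocks $\mathbf{M}_i\mathbf{M}_i^T$. The dot contracts the two derivative indices of $\bH_i:=\nabla\nabla\ff_i(t,\bmu)$ with $\bC$.

Throughout, $|\cdot|$ is the Euclidean norm of all entries of a vector, matrix or tensor. By the Cauchy-Schwarz inequality, the norm of a product or contraction is at most the product of the norms.

\section{\label{sec:nodes}Identifying the moments to be pinned}

\begin{definition}
A set $K\subseteq I$ is a \emph{feedback vertex set} (FVS) if the subgraph of $\Gamma$ on the free nodes $J:=I\setminus K$ has no directed cycle.
\end{definition}

The moments that involve a node of $K$ form the set
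\begin{equation}
K^*:=\{\bmu_j,\bC_{ij},\bC_{ji}: j\in K,\ i\in I\}.
\end{equation}

\begin{definition}
A \emph{target} is a solution $(\bmu^*,\bC^*)$ of the MS on $[0,\infty)$. A \emph{pinned solution} $(\bmu,\bC)$ agrees with the target on $K^*$ and satisfies Eqs.~\eqref{eq:ms} for $i,j\in J$, at all $t\ge0$. We call $K^*$ a set of \emph{switching nodes} for a class of targets and pinned solutions if, within that class,
\begin{equation}
|\bmu(t)-\bmu^*(t)|+|\bC(t)-\bC^*(t)|\to0\quad(t\to\infty).
\label{eq:conv}
\end{equation}
\end{definition}

We use the three assumptions of \cite{BLO}, with their quantifiers written out.

\begin{assumption}
\label{asm:diss}
Dissipativity: There is $R_0$ such that every $r>0$ admits $T,R_1>0$ with the following property. Each solution of $\dot{\bx}=\ff(t,\bx)$ with $|\bx(t_0)|\le r$ at some $t_0\ge0$ satisfies $|\bx(t)|\le R_1$ for $t\ge t_0$ and $|\bx(t)|\le R_0$ for $t\ge t_0+T$.
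\end{assumption}

\begin{assumption}
\label{asm:decay}
Decay condition: Every ball admits a constant $a>0$ such that
\[
\bv^T\nabla_i\ff_i(t,\bx)\,\bv\le-a|\bv|^2
\]
for all $i\in J$, $t\ge0$, $\bv\in\mathbb{R}^{m_i}$, and $\bx$ in that ball.
\end{assumption}

\noindent No decay is required of the nodes in $K$. This accommodates the convention of \cite{Fiedler,BLO} that a node without decay carries a self-loop and so belongs to every FVS.

\begin{assumption}
\label{asm:noise}
Weak noise: $|\bC(t)|\le\varsigma$ and $|\bC^*(t)|\le\varsigma$ for all $t\ge0$.
\end{assumption}

\noindent In \cite{BLO} weak noise is introduced as concentration about the mean, and it enters the proof as this bound. We can now state the result.

\begin{prop}
\label{prop:main}
Let $K$ be an FVS of $\Gamma$, minimal or not, and let the $\bx$-derivatives of $\ff_J$ of orders one to three be bounded in norm by $L>0$. Let Assumptions~\ref{asm:diss} and \ref{asm:decay} hold. Then for every $r>0$ there is $\varsigma>0$ such that, under Assumption~\ref{asm:noise}, $K^*$ is a set of switching nodes for all targets with $|\bmu^*(0)|\le r$ and all pinned solutions, whatever their initial mean.

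If the target is known to satisfy $|\bmu^*(t)|\le R$ for all $t$, then Assumption~\ref{asm:diss} and the bound on $\bC^*$ can be dropped, and it suffices that
\begin{equation}
\varsigma<\tfrac14\,(1+L/a)^{-n(n+1)}.
\label{eq:threshold}
\end{equation}
Here $n$ is the number of free nodes and $a$ is the decay constant of the ball $|\bx|\le R+1$.
\end{prop}

In other words, the free moments follow the pinned ones, although their equations contain feedback loops. The reason is that the free moments can be listed, covariances first and means last, so that every coupling to a later entry carries a factor $\bC$. The proof is given in the Appendix.

\begin{remark}
\label{rem:hyp}
The hypotheses correspond to those of \cite{BLO} as follows. There $\ff$ is bounded and the proof assumes bounded second and third derivatives of $\ff_J$, so the first derivative is bounded by Taylor's formula. That proof also uses decay uniformly in time (in its Proposition A.2), takes the means of both solutions to be bounded, and chooses $\varsigma$ after these solutions are fixed. The second part of Proposition~\ref{prop:main} covers this situation for any time dependence of $\ff$.

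For autonomous or time-periodic $\ff$, the uniformity in Assumptions~\ref{asm:diss} and \ref{asm:decay} is automatic. For decay this follows from compactness. For dissipativity it is the classical fact that an ultimately bounded periodic system in finite dimensions is uniformly bounded and uniformly ultimately bounded (Theorems 2.2 and 2.3 in \cite{Pavel}).
\end{remark}

\begin{remark}
\label{rem:variants}
The same proof gives two variants.

(i) It uses the bound $L$ only at points whose $i$-th block lies on the segment from $\bmu_i^*(t)$ to $\bmu_i(t)$, for each $i$. Without a global bound on the derivatives, the result thus still holds for pinned solutions with bounded mean, with $L$ and $\varsigma$ depending on that bound.

(ii) Suppose that one decay constant $a$ works for all $\bx$. Then the bound $R$ is never used, and the two solutions may exchange roles in the proof. Hence, if $\sup_t|\bC^*(t)|\le\varsigma$ with $\varsigma$ as in Eq.~\eqref{eq:threshold}, then Eq.~\eqref{eq:conv} holds for \emph{every} initial mean and covariance of the free nodes. These pinned solutions exist for all $t\ge0$, because their equations have linear growth.
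\end{remark}

\section{\label{sec:ex1}Example 1: Hopfield network}

The first model simulated in \cite{BLO} has eight scalar nodes and
\[
\ff(\bx)=-\bx+\mathbf{G}\tanh(\bx)+\bmu_{\mathrm{ext}},\qquad 0\le G_{ii}\le0.665,
\]
where $\tanh$ acts on each entry. Its derivatives are bounded, and $\nabla_if_i\le-0.335$ everywhere. Remark~\ref{rem:variants}(ii) therefore applies. If the moments associated with the FVS $\{1,4,7\}$ are pinned to a target of sufficiently small covariance, the MS converges to that target from all initial conditions.

\section{\label{sec:ex2}Example 2: Saturating node}

In general, the bound on the covariance of the pinned solution cannot be omitted. Take one scalar node, $K=\emptyset$, and
\[
f(x)=-\int_0^x e^{-y^2}dy .
\]
This field is bounded, has bounded derivatives, and satisfies Assumptions~\ref{asm:diss} and \ref{asm:decay}. The equilibria of its MS are determined by
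\[
C=\tfrac12Q\,e^{\mu^2},\qquad \int_0^\mu e^{-y^2}dy=\tfrac12Q\mu .
\]
One of them is the target $(0,Q/2)$. For every $0<Q<2$ the second equation also has a positive root, which gives a solution that never approaches the target. Thus, when the decay fades at infinity, it is not enough that $Q$ and $C^*$ are small.

\section{\label{sec:disc}Discussion and Conclusion}

We have reduced the control theorem of \cite{BLO} to two direct estimates and one induction. The covariance error is measured block by block as a matrix, which removes the need for Kronecker sums. Only the norms of the blocks are compared, which removes the need for a moving basis and for Lyapunov exponents. The estimates require a uniform decay rate only near the target, so boundedness of the controlled mean is a consequence and not a hypothesis.

Two limitations remain. First, the bound \eqref{eq:threshold} is conservative, and we do not claim that it covers the noise levels simulated in \cite{BLO}. Second, like the original result, Proposition~\ref{prop:main} concerns the MS. It does not estimate how well that system approximates the true moments of Eq.~\eqref{eq:net}.

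\appendix*
\setcounter{prop}{0}
\renewcommand{\theprop}{A.\arabic{prop}}
\section{Proof of Proposition~\ref{prop:main}}

We begin with one auxiliary proposition, which says that a decaying cascade tolerates weak feedback. Let $\sat z:=\min\{z,1\}$ for $z\in[0,\infty]$.

\begin{prop}
\label{prop:cascade}
Let $\bw_1,\dots,\bw_p$ be continuously differentiable functions from $[0,\infty)$ to Euclidean spaces, and put $s:=\sum_\alpha|\bw_\alpha|$. Suppose that, whenever $\bw_\alpha\ne0$,
\begin{equation}
\frac{d}{dt}|\bw_\alpha|\le-a\sat|\bw_\alpha|+L\sum_{\beta<\alpha}|\bw_\beta|+\varepsilon\sat s ,
\label{eq:cascade}
\end{equation}
where $a,L>0$ and $0\le\varepsilon<Lq^{-p}$ with $q:=1+L/a$. Then $s(t)\to0$ as $t\to\infty$.
\end{prop}

\begin{proof}
Define $\ell_\alpha:=\limsup_{t\to\infty}|\bw_\alpha|\in[0,\infty]$ and
\[
\rho:=\sat\sum_\alpha\ell_\alpha,\qquad
b_\alpha:=\varepsilon\rho+L\sum_{\beta<\alpha}\ell_\beta .
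\]
The sum of the last two terms in Eq.~\eqref{eq:cascade} has upper limit at most $b_\alpha$. Suppose that $b_\alpha<a$, and take any $z\in(b_\alpha/a,1)$. At all late times, $|\bw_\alpha|$ decreases at rate at least $(az-b_\alpha)/2$ whenever it is at least $z$. It therefore falls below $z$ and stays there. Hence $\ell_\alpha\le b_\alpha/a$, and
\[
b_{\alpha+1}=b_\alpha+L\ell_\alpha\le q\,b_\alpha .
\]
Starting from $b_1=\varepsilon\rho$, induction gives $b_\alpha\le q^{\alpha-1}\varepsilon\rho$ for $\alpha\le p+1$. The condition $b_\alpha<a$ holds at each step $\alpha\le p$, because $\rho\le1$ and $q^{p-1}\varepsilon<L/q<a$. Thus
\[
L\rho\le b_{p+1}\le q^p\varepsilon\rho .
\]
Since $q^p\varepsilon<L$, this forces $\rho=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
We first treat a target with $|\bmu^*|\le R$. Since $K$ is an FVS, we can label the free nodes $1,\dots,n$ so that each free input of node $i$ has a label smaller than $i$. The errors $\bd:=\bmu-\bmu^*$ and $\bD:=\bC-\bC^*$ vanish on $K^*$. List their remaining $p=n(n+1)$ blocks as
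\[
(\bw_1,\dots,\bw_p):=(\bD_{11},\bD_{12},\dots,\bD_{nn},\bd_1,\dots,\bd_n),
\]
with the $\bD_{ij}$ in lexicographic order. We verify Eq.~\eqref{eq:cascade} with $\varepsilon=4L\varsigma$, using $\frac{d}{dt}|\bw|=\langle\bw,\dot{\bw}\rangle/|\bw|$ for $\bw\ne0$.

A star denotes evaluation at $\bmu^*$, and $\bF_i$ is the $i$-th block row of $\bF$. For $i\in J$, the first and second derivatives of $\ff_i$ are bounded by $L$ and have Lipschitz constant $L$. As $|\bd|\le s$, we get
\begin{equation}
|\bF_i-\bF_i^*|\le2L\sat s,\qquad|\bH_i-\bH_i^*|\le2L\sat s .
\label{eq:lip}
\end{equation}

\emph{Covariances.} Subtract Eq.~\eqref{eq:c} for the two solutions and use $\bF\bC-\bF^*\bC^*=\bF^*\bD+(\bF-\bF^*)\bC$. By the labeling,
\begin{align*}
\dot{\bD}_{ij}={}&\bF^*_{ii}\bD_{ij}+\bD_{ij}\bF_{jj}^{*T}\\
&+\sum_{l<i}\bF^*_{il}\bD_{lj}+\sum_{l<j}\bD_{il}\bF_{jl}^{*T}\\
&+[(\bF-\bF^*)\bC+\bC(\bF-\bF^*)^T]_{ij}.
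\end{align*}
The inner product of $\bD_{ij}$ with the first line is at most $-2a|\bD_{ij}|^2$, by the decay condition applied to each column and each row of $\bD_{ij}$. The second line contains distinct blocks that precede $\bD_{ij}$, with coefficients of norm at most $L$. The third line has norm at most $4L\varsigma\sat s$ by Eq.~\eqref{eq:lip}. This gives Eq.~\eqref{eq:cascade} for $\bD_{ij}$.

\emph{Means.} Let $\by(\nu)$ be $\bmu^*$ with its $i$-th block replaced by $\bmu_i^*+\nu\bd_i$. Subtracting Eq.~\eqref{eq:mu} for the two solutions yields
\begin{align*}
\dot{\bd}_i={}&\int_0^1\nabla_i\ff_i(t,\by(\nu))\,\bd_i\,d\nu\\
&+[\ff_i(t,\bmu)-\ff_i(t,\by(1))]+\tfrac12\bH_i^*\cdot\bD\\
&+\tfrac12(\bH_i-\bH_i^*)\cdot\bC .
\end{align*}
The inner product of $\bd_i$ with the integrand is never positive. For $\nu|\bd_i|\le1$ it is at most $-a|\bd_i|^2$, since then $|\by(\nu)|\le R+1$. So the inner product of $\bd_i$ with the first line is at most $-a|\bd_i|\sat|\bd_i|$. Among the arguments on which $\ff_i$ depends, $\bmu$ and $\by(1)$ differ only in the blocks $l<i$. The second line thus has norm at most $L\sum_{l<i}|\bd_l|+L\sum_{k,l}|\bD_{kl}|$, and all these blocks precede $\bd_i$. The third line has norm at most $L\varsigma\sat s$. This gives Eq.~\eqref{eq:cascade} for $\bd_i$.

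Condition \eqref{eq:threshold} says exactly that $\varepsilon<Lq^{-p}$. Proposition~\ref{prop:cascade} now gives Eq.~\eqref{eq:conv}, which proves the second assertion.

\emph{Boundedness of the target.} For the first assertion it remains to obtain $R$ from dissipativity. We may assume $r\ge R_0+1$. Take $T$ and $R_1$ from Assumption~\ref{asm:diss}, and put $R:=R_1+1$. Let $L_1$ bound the first two derivatives of $\ff$ on $|\bx|\le R$, and require also $\varsigma\le e^{-L_1T}$.

Suppose $|\bmu^*(t_0)|\le r$, and let $\bx$ be the noiseless solution with $\bx(t_0)=\bmu^*(t_0)$. As long as $u:=|\bmu^*-\bx|\le1$, we have $\dot u\le L_1(u+\varsigma/2)$ wherever $u>0$. Hence $u\le\frac12\varsigma e^{L_1T}\le\frac12$ throughout $[t_0,t_0+T]$. It follows that $|\bmu^*|\le R$ on this interval and $|\bmu^*(t_0+T)|\le r$. Taking $t_0=0,T,2T,\dots$ completes the proof.
\end{proof}

\end{document}
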